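# Permutation Models meet Plurality Voting: A Sharp Factor of Two in Multi-Class Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels are often aggregated by plurality vote, and models of worker ability are meant to improve on this rule. We determine exactly how much improvement is possible in Mallick's permutation-based model with $M\ge3$ classes. We keep that model's non-adversarial workers and difficulty-weighted error, and let the expected number $N$ of answers per item tend to infinity. Plurality voting has worst-case risk $(\gamma_M+o(1))/\sqrt N$ for an explicit Gaussian constant $\gamma_M$. We prove that asymptotically no estimator achieves less than half of this, even if it knows the orderings of the workers and items. This refutes the upper bound of order $1/N$, up to logarithms, stated by Mallick. The factor of two is attainable when the worker ordering is known. When it is unknown, the factor is attainable if and only if the expected number of answers per worker also tends to infinity. In that case a linear-time estimator reaches it within any fixed tolerance. All of these results allow $M$ to grow arbitrarily.

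## 1 Introduction

A crowd may contain a few knowledgeable workers among many who guess. Plurality voting counts them all equally, so the useful answers can be lost in the noise. Structural assumptions on the crowd are valuable when they let an estimator find the knowledgeable workers.

The Dawid-Skene model [1] assumes that a worker treats all items of a class alike. The permutation-based model of Shah, Balakrishnan and Wainwright [2] assumes only that workers can be ordered by ability and items by difficulty. For binary labels, with at least as many items as workers and $N$ answers per item, this is enough to reduce the worst-case difficulty-weighted error from the order $N^{-1/2}$ of majority voting to $N^{-1}$, up to logarithms. Mallick [3] extended the model and the error metric to $M$ classes. That paper states a lower bound of order $N^{-1}$, states a nearly matching upper bound for a known worker ordering, and leaves the case of an unknown ordering open.

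We show that the situation changes as soon as there are three classes. As $N\to\infty$, the two orderings reduce the worst-case error of plurality voting by at most a factor of two. We prove that this factor is exact, identify the constants, and determine when the factor can be gained without knowing the worker ordering.

The factor has a simple source. A worker who has narrowed an item down to two classes knows a great deal about it, but has zero *certainty* in the sense of [3]. The orderings place no restriction on such workers, so they can change from item to item. They can, however, put probability at most $1/2$ on the truth. Our lower bound hides such workers in the crowd. Our upper bound shows that the workers who exceed $1/2$ can be exploited, although the ordering itself cannot in general be learned.

Section 2 gives the model and earlier work. Section 3 states the lower bound, the estimator and the upper bound. Section 4 contains the proofs, and Section 5 concludes.

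## 2 Observation Model and Prior Work

We first recall the model and loss of [3], and then describe related results.

### 2.1 Observation Model

There are $n$ workers, $d$ items and $M$ classes. Item $l$ has true class $x_l\in[M]$. For each worker $k$, $Q(k,l,\cdot)$ is a probability distribution on $[M]$. The responses are independent, with

$$
Y_{kl}=\begin{cases}m&\text{with probability }p\,Q(k,l,m),\\0&\text{with probability }1-p.\end{cases}
$$

The value of $p$ is known. On average an item receives $N=np$ answers and a worker gives $dp$ answers. Define the gaps and the certainty matrix by

$$
\Delta_{kl}(m)=Q(k,l,x_l)-Q(k,l,m),\qquad R_{kl}=\min_{m\ne x_l}\Delta_{kl}(m).
$$

The structural assumptions are as follows.

1. **Non-adversarial workers:** every gap is nonnegative.
2. **Worker monotonicity:** for some ordering of the workers, every column of $R$ is nonincreasing.
3. **Item monotonicity:** for some ordering of the items, every row of $R$ is nonincreasing.

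We use four classes of pairs $(x,Q)$:

$$
\mathbb C_0\subset\mathbb C_{\rm cal}\subset\mathbb C_{\rm perm}\subset\mathbb C_{\rm na}.
$$

The class $\mathbb C_{\rm na}$ requires only assumption 1. The model of [3] is $\mathbb C_{\rm perm}$, which requires all three. In the calibrated class $\mathbb C_{\rm cal}$ the worker ordering is known to be $1,\dots,n$. In $\mathbb C_0$ the matrix $R$ is zero, so $R$ is known and every pair of orderings is correct.

### 2.2 Loss Function for Estimators

The $Q^*$-Error of [3] is

$$
L_Q(\hat x,x)=\frac1{nd}\sum_{l=1}^d\sum_{k=1}^n\Delta_{kl}(\hat x_l)^2 .
$$

Write $F(\hat x,\mathbb C)=\sup_{(x,Q)\in\mathbb C}\mathbb E L_Q(\hat x,x)$ for the worst-case risk, and $F(\mathbb C)=\inf_{\hat x}F(\hat x,\mathbb C)$ for the minimax risk.

### 2.3 Prior Work

Two lines of work are relevant. The first concerns crowd labelling. For $M=2$ and $d\ge n$, Shah et al. [2] place the minimax risk between $c/N$ and $C\log^2(d)/N$. They also show that a small group of experts among guessers forces majority voting to have error of order $n^{-1/2}$. Pilliat [4] attains the optimal binary rate, up to logarithms, in polynomial time under worker monotonicity alone. Gao, Lu and Zhou [5] find the exact exponent of the Hamming error in the Dawid-Skene model. Our lower bound develops the experts-and-guessers example into one that applies to every estimator. Our estimator borrows committee voting from [2, 3] and leave-one-out scoring from Karger, Oh and Shah [6].

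The second line concerns selection and noise correction. Selecting the most probable multinomial cell is a classical problem [7]. The constants $g_K$ below, and the role of equal gaps in Lemma 2, go back to the Gaussian selection problem studied by Somerville [8]. We include a proof of the form we need. Cancelling noise in expectation with signed weights is the idea behind deconvolution kernels [9] and unbiased losses for noisy labels [10]. We apply it to the noise in the vote counts.

## 3 Main Results

Theorems 1 and 2 concern an arbitrary sequence of parameters $(n,d,M,p)$ with

$$
M\ge3\qquad\text{and}\qquad N=np\to\infty. \tag{1}
$$

The symbols $c,C,C_1,C_2$ denote positive universal constants.

Let $Z_1,Z_2,\dots$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. Put

$$
g_K=\max_{\mu\ge0}\ \mu\,\mathbb P\Big(Z_1+\mu<\max_{2\le m\le K}Z_m\Big),\qquad
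\gamma_M=\max_{2\le K\le M}\frac{g_K}{\sqrt K}. \tag{2}
$$

The sequence $g_K$ is nondecreasing, and Markov's inequality gives $g_K\le\mathbb E(\max_{m\le K}Z_m-Z_1)\le\sqrt{2\log K}$. Hence the maximising $K$ is bounded by a universal constant, and $\gamma_M$ is eventually constant in $M$. Rough numerical values, which no proof uses, are $\gamma_2\approx0.17$, $\gamma_3\approx0.22$ and $\gamma_M\approx0.24$ for large $M$.

### 3.1 Lower Bound on Minimax Risk

**Theorem 1.** *Under (1), the following hold.*

*(a)* $\sqrt N\,F(\mathbb C_0)\ge\gamma_M/2-o(1)$.

*(b)* $\sqrt N\,F(\mathbb C_{\rm na})\ge\gamma_M-o(1)$.

*(c)* $\sqrt N\,F(\mathbb C_{\rm perm})\ge\gamma_M/2+c\min\{1,1/(dp)\}-o(1)$. *If $(d-1)p\to0$, then* $\sqrt N\,F(\mathbb C_{\rm perm})\ge\gamma_M-o(1)$.

Part (a) contradicts inequality (10) in Theorem 2 of [3]. For $M=3$, $p=1$ and $d=n$, that inequality and its stated failure probability would give $F(\mathbb C_{\rm cal})=O(n^{-1}\log^{2.5}n)$. The last step of its proof needs an item with small certainties to have small loss. This is true for $M=2$, where the only gap equals the certainty, but false for $M\ge3$.

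The bound does not depend on exact ties. Mixing each $Q(k,l,\cdot)$ with a point mass at $x_l$, with weight $\tau_{kl}$, turns $R=0$ into $R=\tau$. The weights can be strictly monotone and so small that the risk is essentially unchanged.

Nor can the rate be repaired by ordering workers by accuracy or entropy instead. With $K=2$, our construction gives risk at least $(\gamma_2/2-o(1))/\sqrt N$ using only rearrangements of the distribution $(\frac12,\frac12,0,\dots,0)$. Every index of ability that depends only on the sorted response probabilities is then constant.

### 3.2 Estimation Algorithm

We cannot begin by estimating the worker ordering. With the true class listed first, a worker who always uses $(\frac12,\frac14,\frac14)$ has certainty $\frac14$. A worker whose distribution on each item is drawn uniformly from $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$ has certainty $0$. Their responses have the same law, even given the true labels.

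Instead we look for a small committee that contains most of the highly certain workers. A worker gains credit for supporting the winner of a close vote and loses credit for supporting the runner-up. The winner of a close vote is often wrong, so we first cancel the noise of the vote in expectation.

Fix a tolerance $\epsilon\in(0,\frac14)$. Put $\omega=\epsilon^2/3$ and $J=\lceil2/\epsilon\rceil$, and choose $\eta>0$ with $(1+\eta)^J-1\le\omega/4$. Let $u$ be the uniform density on $[0,\omega]$.

Wiener's theorem [11] states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no real zero. Applying it to $\varphi$ and normalising, we obtain a finitely supported *signed* measure $\nu$ with

$$
\nu(\mathbb R)=1,\qquad\|\nu*\varphi-u\|_{L^1}\le\eta. \tag{3}
$$

This measure depends only on $\epsilon$.

Let $y$ be a real vector indexed by a set of classes, and let $m,m'$ index its largest and second largest entries. All ties in this paper are broken by smallest index. With $\mathbf e_m$ denoting a coordinate vector, define

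$$
H(y)=(\mathbf e_m-\mathbf e_{m'})\,\mathbb 1\{\omega<y_m-y_{m'}<1/\omega\}.
$$

Set $H(y)=0$ if $y$ has only one entry.

For a vector $v$ of vote counts, let $A$ consist of the $\min(J,M)$ classes with the largest counts. Put $\chi(t)=\min\{1,(2t/\epsilon-1)_+\}$ and

$$
a(v)=\chi\Big(\frac{v_{\max}}N\Big)\int H\bigg(\Big(\frac{v_m}{\sqrt{v_{\max}}}+\zeta_m\Big)_{m\in A}\bigg)\,\nu^{\otimes A}(d\zeta), \tag{4}
$$

with $a(0)=0$. The integral is a finite sum. The coordinates of $a(v)$ sum to zero. With $B=|\nu|(\mathbb R)^J$, we have $\|a(v)\|_\infty\le B$ and $\|a(v)\|_1\le2B$.

Let $V_l$ be the vector of vote counts for item $l$, and let $V_l^{-k}$ be the counts without worker $k$. The estimator $\hat x^\epsilon$ has two steps.

1. **Forming committees.** Set $U_{kl}=a_{Y_{kl}}(V_l^{-k})$ if $Y_{kl}\ne0$, and $U_{kl}=0$ otherwise. Compute
$$
T_{kl}=\frac1{dp}\sum_{j\ne l}U_{kj},\qquad W_l=\{k:T_{kl}\ge\omega\}.
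$$
2. **Overruling the crowd.** On item $l$, call a class *approved* if its total count is within $\sqrt N/\epsilon$ of the largest count, and among the workers in $W_l$ it leads every other class by at least $\omega\sqrt N$ votes. Output the approved class if there is one. Otherwise output the plurality vote of all workers.

For a known worker ordering, the estimator $\hat x^{\epsilon,\rm cal}$ skips step 1 and uses $W_l=\{1,\dots,\lceil n/\sqrt N\rceil\}$.

Each credit $U_{kl}$ can be computed from the $J+1$ largest counts of item $l$. For fixed $\epsilon$, both estimators therefore take $O(d(n+M))$ operations. We make no attempt to optimise the dependence on $\epsilon$.

### 3.3 Upper Bound on Estimation Error

**Theorem 2.** *Assume (1) and fix $\epsilon\in(0,\frac14)$.*

*(a) Plurality voting has worst-case risk $(\gamma_M+o(1))/\sqrt N$ on each of $\mathbb C_{\rm cal}$, $\mathbb C_{\rm perm}$ and $\mathbb C_{\rm na}$.*

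*(b)* $\sqrt N\,F(\hat x^{\epsilon,\rm cal},\mathbb C_{\rm cal})\le\gamma_M/2+C\epsilon^{1/4}+o(1)$.

*(c) If $dp\to\infty$, then* $\sqrt N\,F(\hat x^{\epsilon},\mathbb C_{\rm perm})\le\gamma_M/2+C\epsilon^{1/4}+o(1)$. *This remains true if either one of the two monotonicity assumptions is dropped.*

Since $\epsilon$ is arbitrary, Theorems 1 and 2 give the following values under (1).

| Model | $\sqrt N\times$ minimax risk |
|---|---|
| No monotonicity assumption | $\gamma_M+o(1)$ |
| Unknown orderings, $(d-1)p\to0$ | $\gamma_M+o(1)$ |
| Unknown orderings, $dp\to\infty$ | $\gamma_M/2+o(1)$ |
| Known worker ordering, any $d$ | $\gamma_M/2+o(1)$ |

By Theorem 1(c), the condition $dp\to\infty$ is also necessary for the value in the third row. It holds automatically when $d\ge n$, as assumed in [3]. In that regime, knowing the orderings does not change even the leading constant.

The fallback to the whole crowd in step 2 matters. The estimator of [3] always uses the plurality of the first $r_0$ workers. With $\Lambda=\log^{1.5}(dn)$, it chooses $r_0\in[\Lambda/p,n]$ to maximise the number of items on which the leading class among these workers is ahead by at least $\frac12\sqrt{r_0p\Lambda}$ votes.

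**Theorem 3.** *For $M=3$, $p=1$ and even $d=n\to\infty$, the estimator of [3] has worst-case risk at least $1/24-o(1)$ on $\mathbb C_{\rm cal}$.*

## 4 Proofs

When considering a single item we drop the index $l$. Let $V_m$ be its vote counts and $\lambda_m=\mathbb EV_m$. For a fixed non-adversarial item, number the classes so that class 1 is true and $\lambda_1\ge\lambda_2\ge\cdots$. We assume $N\ge1$ throughout.

Put $X=2\max_m|V_m-\lambda_m|/\sqrt N$. Define $X^W$ in the same way, with the same denominator, from the votes of a fixed set $W$ of workers. A sum of independent Bernoulli variables with mean $\lambda$ has fourth central moment at most $3\lambda^2+\lambda$. Summing over the classes gives

$$
\mathbb EX^4\le\frac{16(3\lambda_1+1)}N\le64,\qquad \mathbb E(X^W)^4\le\frac{64|W|}n. \tag{5}
$$

These bounds do not depend on $M$.

### 4.1 Proof of Theorem 1

We begin with a limit theorem for the counts, which is also used in Section 4.2.

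**Lemma 1.** *Every sequence of non-adversarial items with $N\to\infty$ has a subsequence along which $\lambda_1/N\to q$ and $V_{\max}/N\to q$ in probability, for some $q\in[0,1]$. If $q>0$, the subsequence can be chosen so that, for a fixed integer $1\le K\le\min(M,1/q)$:*

1. *$(\lambda_1-\lambda_m)/\sqrt{\lambda_1}$ has a finite limit $\mu_m$ for $m\le K$, and tends to infinity uniformly over $m>K$;*
2. *$\big((V_m-V_1)/\sqrt{V_{\max}}\big)_{m\le K}$ converges in law to $(Z_m-Z_1-\mu_m)_{m\le K}$;*
3. *$\min_{m>K}(V_1-V_m)/\sqrt{V_{\max}}\to\infty$ in probability, where an empty minimum is infinite.*

*The same conclusions hold if one worker's vote is removed from the counts.*

*Proof.* Choose a subsequence with $\lambda_1/N\to q$. Since $|V_{\max}-\lambda_1|\le X\sqrt N/2$, (5) gives the claim about $V_{\max}$.

Suppose $q>0$, and set $\lambda_m=0$ for $m>M$. By a diagonal argument we may assume that each $(\lambda_1-\lambda_m)/\sqrt{\lambda_1}$ converges in $[0,\infty]$. A finite limit forces $\lambda_m/N\to q$. As $\sum_m\lambda_m=N$, the finite limits form an initial segment of length $K\le1/q$, and eventually $K\le M$. Monotonicity of $\lambda_m$ gives conclusion 1. Tightness of $X$ then gives conclusion 3.

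For $2\le m,j\le K$,

$$
\operatorname{Cov}(V_m-V_1,V_j-V_1)=\lambda_1+\lambda_m\mathbb 1\{m=j\}-p^2\sum_k\Delta_k(m)\Delta_k(j).
$$

The last term has size at most $p\sum_k\Delta_k(m)=\lambda_1-\lambda_m=O(\sqrt{\lambda_1})$. After division by $\lambda_1$, the covariances therefore converge to those of the $Z_m-Z_1$. The workers' contributions are independent and bounded, so the Lindeberg theorem gives conclusion 2. Removing one vote changes each count by at most one, which affects none of these limits. ∎

**The priors.** Choose $K$ and $\mu$ attaining the maxima in (2). Only finitely many values of $K$ occur, so we may treat both as fixed. Put

$$
h=\frac{\mu}{\sqrt{KN}},\qquad\theta=\mathbb P\Big(Z_1+\mu<\max_{2\le m\le K}Z_m\Big).
$$

Then $h\theta=\gamma_M/\sqrt N$, $h\to0$ and $nh\to\infty$.

Draw the true labels independently and uniformly from $[K]$. On an item with label $x$, a worker has one of three roles.

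- A *guesser* is uniform on $[K]$.
- An *expert* always answers $x$.
- A *half-expert* is uniform on $\{x,z\}$. If $K\ge3$, the class $z$ is drawn uniformly from $[K]\setminus\{x\}$, independently for each worker and item, as part of the prior on $Q$. If $K=2$, then $z=3$.

All three are non-adversarial. Guessers and half-experts have certainty zero, and experts have certainty one.

On an item of *type A*, each worker is independently a half-expert with probability $\beta$, and otherwise a guesser. We take $\beta=2h(K-1)/(K-2)$ if $K\ge3$, and $\beta=2h$ if $K=2$. For each wrong class $m\in[K]$, the gap $\Delta_k(m)$ is then $\frac12$ with probability $2h$, and zero otherwise.

On an item of *type B*, each worker is independently an expert with probability $h$, and otherwise a guesser. The same gap is then $1$ with probability $h$, and zero otherwise.

**The probability of an error.** Consider one item of either type and average over the roles. Given $x$, the answers are independent and identically distributed. The wrong classes in $[K]$ have a common probability $b\to1/K$, and $x$ has probability $b+h$. The probabilities of classes outside $[K]$ tend to zero and do not depend on $x$.

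The likelihood of $x$ is thus proportional to $(1+h/b)^{V_x}$, so plurality among $[K]$ minimises the probability of error. Apply Lemma 1 to the averaged distribution, for which $q=1/K$ and $\mu_2=\dots=\mu_K=\mu$. It follows that every rule based on this item's responses errs with probability at least $\theta-o(1)$.

**The cost of an error.** Since $nh\to\infty$, with probability $1-o(1)$ every wrong $m\in[K]$ satisfies

$$
\frac1n\sum_k\Delta_k(m)^2\ge\begin{cases}(1-o(1))\,h/2&\text{for type A},\\(1-o(1))\,h&\text{for type B}.\end{cases} \tag{6}
$$

With probability $1-o(1)$, at least half of the workers are guessers. Every $m\notin[K]$ then costs at least $1/(2K^2)$, so (6) holds for these classes as well.

**Parts (a) and (b).** Take all items independent and of type A. This prior is supported on $\mathbb C_0$, and the other items carry no information about a given label. Each item has expected cost at least $(1-o(1))h\theta/2$, which proves (a). Independent items of type B give a prior on $\mathbb C_{\rm na}$ and prove (b).

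**Part (c).** Let the first $t$ items be of type B with a *common* random set of experts. Let the remaining items be independent and of type A. Then $R$ is the indicator of a product set, so the prior is supported on $\mathbb C_{\rm perm}$.

Fix $l\le t$ and condition on all the labels. For one worker, let $P_0$ and $P_1$ be the laws of the response to item $l$ for a guesser and an expert. Let $P_0'$ and $P_1'$ be the corresponding laws of the responses to the other $t-1$ items of type B. Direct calculation gives

$$
\chi^2(P_1\|P_0)=p(K-1),\qquad\chi^2(P_1'\|P_0')=(1+p(K-1))^{t-1}-1 .
$$

The joint law is $(1-h)P_0\otimes P_0'+hP_1\otimes P_1'$. It differs from the product of its two marginals by

$$
h(1-h)\,(P_1-P_0)\otimes(P_1'-P_0'),
$$

and that product is at least $(1-h)^2P_0\otimes P_0'$. The $\chi^2$ divergence of the joint law from the product is therefore at most $h^2\chi^2(P_1\|P_0)\chi^2(P_1'\|P_0')$.

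The KL divergence is at most the $\chi^2$ divergence and adds over workers. Its total is at most

$$
nh^2p(K-1)\big(e^{K(t-1)p}-1\big)\le\mu^2\big(e^{K(t-1)p}-1\big).
$$

Suppose $(t-1)p\le1$. By Pinsker's inequality, making column $l$ conditionally independent of the other columns changes the joint law of $(x,Y)$ by at most $C_1\sqrt{(t-1)p}$ in total variation. After this change, the other columns are independent of the pair consisting of $x_l$ and column $l$.

Under the original prior, any estimator therefore errs on item $l$ with probability at least $\theta-C_1\sqrt{(t-1)p}-o(1)$. Together with (6), this gives

$$
\sqrt N\,F(\mathbb C_{\rm perm})\ge\Big(1-\frac td\Big)\frac{\gamma_M}2+\frac td\Big(\gamma_M-C_2\sqrt{(t-1)p}\Big)-o(1).
$$

If $(d-1)p\to0$, take $t=d$. In general, choose a universal $\kappa\in(0,1]$ with $C_2\sqrt\kappa\le\gamma_2/4$, and take $t=\min\{d,1+\lfloor\kappa/p\rfloor\}$. Then $(t-1)p\le\kappa$ and $t/d\ge\kappa\min\{1,1/(dp)\}$. This proves (c). ∎

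### 4.2 Proof of Theorem 2

Put $s=n/\sqrt N$, so that $ps=\sqrt N$. For one item define

$$
\ell(m)=\frac1s\sum_k\Delta_k(m)^2,\qquad D(m)=\frac1s\sum_k\Delta_k(m)=\frac{\lambda_1-\lambda_m}{\sqrt N}.
$$

Then $\sqrt N\,L_Q$ is the average of $\ell(\hat x_l)$ over the items. We also have

$$
\ell(m)\le D(m)\le X+\frac{V_{\max}-V_m}{\sqrt N},\qquad V_{\max}-V_1\le X\sqrt N. \tag{7}
$$

In particular, the plurality winner $\hat m$ satisfies $D(\hat m)\le X$.

**Lemma 2.** *Let $K\ge2$, $\mu_1=0$ and $\mu_2,\dots,\mu_K\ge0$. Let $P_m$ be the probability that $m$ maximises $Z_m-\mu_m$ over $[K]$. Then $\sum_m\mu_mP_m\le g_K$.*

*Proof.* Call the sum $f$. Since $\mu_mP_m\le\mu_m\Phi(-\mu_m/\sqrt2)$, the function $f$ extends continuously to $[0,\infty]^{K-1}$ by deleting classes with infinite gaps. Take a maximiser. The maximum is positive and $g_K$ is nondecreasing, so after deleting such classes we may assume that all gaps are finite. It suffices to show that $\mu_2=\dots=\mu_K$.

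Let $\rho=\varphi/\Phi$, $\rho_m(t)=\rho(t+\mu_m)$ and $G(t)=\prod_j\Phi(t+\mu_j)$. Then $P_m=\int\rho_mG$, and $\partial P_j/\partial\mu_m=\int\rho_j\rho_mG$ for $j\ne m$. Using $\sum_jP_j=1$, we obtain

$$
\frac{\partial f}{\partial\mu_m}=P_m\,(1-\mathbb E_m\psi_m),\qquad\psi_m=\sum_j(\mu_m-\mu_j)\rho_j,
$$

where $\mathbb E_m$ denotes expectation under the density $\rho_mG/P_m$. If $\mu_m=0$ for some $m\ge2$, then $\psi_m\le0$ and this derivative is positive. The maximiser is therefore interior, and $\mathbb E_m\psi_m=1$ for all $m\ge2$.

The function $\rho$ is decreasing and log-concave, because

$$
(\log\rho)'(t)=\mathbb E[Z_1\mid Z_1\le t]-t<0,\qquad(\log\rho)''(t)=-\operatorname{Var}(Z_1\mid Z_1\le t)<0 .
$$

Suppose that $\mu_i$ is the largest gap and $\mu_i>\mu_j$ for some $j\ge2$. Then $\psi_i$ and $\rho_i/\rho_j$ are both decreasing, and $\psi_i>\psi_j$ pointwise. Two decreasing functions have nonnegative covariance, so

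$$
1=\mathbb E_i\psi_i=\frac{\mathbb E_j[\psi_i\,\rho_i/\rho_j]}{\mathbb E_j[\rho_i/\rho_j]}\ge\mathbb E_j\psi_i>\mathbb E_j\psi_j=1 .
$$

This is a contradiction. ∎

**Part (a).** We claim that, uniformly over non-adversarial items,

$$
\mathbb ED(\hat m)\le\gamma_M+o(1). \tag{8}
$$

It suffices to check this along the subsequences of Lemma 1. If $q=0$, then $\mathbb ED(\hat m)\le\mathbb EX\to0$ by (5).

If $q>0$, then (5) makes $D(\hat m)$ uniformly integrable, and Lemma 1 gives $\mathbb ED(\hat m)\to\sqrt q\sum_{m\le K}\mu_mP_m$. This limit is zero if $K=1$. Otherwise Lemma 2 and $q\le1/K$ bound it by $g_K/\sqrt K\le\gamma_M$. This proves (8), and with it the upper bound on $\mathbb C_{\rm na}$.

For the reverse bound, take $K,h,\theta$ as in the priors of Section 4.1. Let the first $\lceil nh\rceil$ workers be experts on every item, and let the rest be guessers. This instance lies in $\mathbb C_{\rm cal}$. By Lemma 1, plurality errs with probability tending to $\theta$, and each error costs at least $h$. This proves (a).

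**The expected credit.** Let $\sigma_k=\mathbb EU_k/p$. A worker's answer is independent of $V^{-k}$, and the coordinates of $a$ sum to zero. Hence

$$
\sigma_k=\sum_mQ(k,m)\,\mathbb Ea_m(V^{-k})=-\sum_m\Delta_k(m)\,\mathbb Ea_m(V^{-k}). \tag{9}
$$

**Lemma 3.** *For fixed $\epsilon$, the following hold uniformly over non-adversarial items as $N\to\infty$.*

1. *$\frac1n\sum_k|\sigma_k|\to0$.*
2. *For large $N$, every worker has $\sigma_k\ge-\omega$.*
3. *For large $N$, every worker has $\sigma_k\ge R_k-\omega$, provided that*
$$
\lambda_1\ge\epsilon N\qquad\text{and}\qquad\epsilon^2\le\frac{\lambda_1-\lambda_2}{\sqrt{\lambda_1}}\le\frac1\epsilon. \tag{10}
$$

*Proof.* A failure of any claim would persist along a subsequence as in Lemma 1, so we work along such a subsequence.

Suppose first that $q\le\epsilon/2$. Then $\max_k|\sigma_k|\le B\,\mathbb E\chi(V_{\max}/N)\to0$, and (10) eventually fails. All three claims follow.

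Now suppose $q>\epsilon/2$, so that $K\le J$. Let $k$ be an arbitrary sequence of workers. With probability tending to one, $A$ contains $[K]$, and for every $\zeta$ in the finite support in (4), each class outside $[K]$ trails each class in $[K]$ by more than $1/\omega$. On this event $H$ is unchanged if the coordinates outside $[K]$ are deleted. This includes the case $K=1$, where both values are zero. The deleted variables integrate to one by (3).

The function $H$ is bounded and invariant under a common shift of its arguments. It is continuous outside finitely many hyperplanes of the form $y_m-y_j=\text{constant}$. Lemma 1 therefore gives

$$
\big\|\mathbb Ea(V^{-k})-\chi(q)\,\bar a\big\|_1\to0,\qquad
\bar a=\int_{\mathbb R^K}H(y-\mu)\prod_{m\le K}(\nu*\varphi)(y_m)\,dy, \tag{11}
$$

where $\mu=(\mu_1,\dots,\mu_K)$. The sequence of workers was arbitrary, so the convergence is uniform in $k$.

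Since $\bar a$ is supported on $[K]$, (9) gives $|\sigma_k|\le B\sum_{m\le K}\Delta_k(m)+o(1)$. For $m\le K$ we have $\frac1n\sum_k\Delta_k(m)=(\lambda_1-\lambda_m)/N\to0$. This proves claim 1.

Define $a^*$ by replacing $\nu*\varphi$ with $u$ in (11). Expanding the product and using (3) gives

$$
\|\bar a-a^*\|_1\le2\big((1+\eta)^K-1\big)\le\omega/2. \tag{12}
$$

For $y\in[0,\omega]^K$, no wrong class leads class 1 by more than $\omega$ in the vector $y-\mu$. Thus $H(y-\mu)$ is either zero or $\mathbf e_1-\mathbf e_m$ for some $m\ne1$. It follows that $\sum_mQ(k,m)a^*_m\ge0$. Together with (9), (11) and (12), this proves claim 2.

Under (10) we have $\chi(q)=1$, $K\ge2$ and $3\omega\le\mu_2\le1/\epsilon$. For every $y\in[0,\omega]^K$, class 1 then wins by an amount in $[\mu_2-\omega,\mu_2+\omega]\subset(\omega,1/\omega)$. So $H(y-\mu)$ is never zero, and $\sum_mQ(k,m)a^*_m\ge R_k$. This proves claim 3. ∎

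**The committees.** Let $S_l=\{k:R_{kl}\ge\epsilon\}$. Under either monotonicity assumption, the sets $S_l$ are totally ordered by inclusion. This is the only use of monotonicity in part (c).

Call item $l$ *critical* if

$$
|S_l|\ge\epsilon s,\qquad\lambda_1\ge\epsilon N,\qquad\lambda_1-\lambda_2\le\sqrt{\lambda_1}/\epsilon .
$$

A critical item has $\lambda_1-\lambda_2\ge p\epsilon|S_l|\ge\epsilon^2\sqrt N$, so it satisfies (10).

In both (b) and (c), the committee $W_l$ is independent of column $l$ of $Y$. We now establish two further properties, uniformly over instances and items.

- **(P1)** $\mathbb E|W_l|=o(n)$.
- **(P2)** Apart from at most $(\epsilon+o(1))d$ exceptional items, every critical item has $|W_l\cap S_l|\ge\epsilon s/2$ with probability $1-o(1)$.

In (b), $S_l$ is an initial segment of the workers and $W_l$ consists of the first $\lceil s\rceil=o(n)$ workers. Both properties hold, with no exceptional items.

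In (c), the columns are independent and $\mathbb EU_{kj}^2\le pB^2$. Thus

$$
\mathbb ET_{kl}=\frac1d\sum_{j\ne l}\sigma_{kj},\qquad\operatorname{Var}T_{kl}\le\frac{B^2}{dp}\to0. \tag{13}
$$

By claim 1 of Lemma 3, $\frac1n\sum_k\mathbb E|T_{kl}|\to0$. Markov's inequality gives (P1).

List the critical items so that their sets $S_l$ decrease. Declare the first $\lceil\epsilon d\rceil$ exceptional, or all of them if there are fewer. Since $d\ge dp\to\infty$, this is at most $(\epsilon+o(1))d$ items.

Let $l$ be any other critical item, and let $k\in S_l$. Then $R_{kj}\ge\epsilon$ on at least $\epsilon d$ critical items $j\ne l$. Claims 2 and 3 of Lemma 3 give

$$
\mathbb ET_{kl}\ge\epsilon^2-\omega=2\omega .
$$

By (13) and Chebyshev's inequality, $\mathbb P(k\notin W_l)\le B^2/(\omega^2dp)\to0$. Hence $\mathbb E|S_l\setminus W_l|=o(|S_l|)$, and Markov's inequality gives (P2).

**Parts (b) and (c).** Fix an item and condition on its committee $W$ when applying (5). By (P1), $X^W\to0$ in probability.

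Within $W$, no wrong class has a larger expected count than the true class. Approval of a wrong class therefore requires $X^W\ge\omega$, which has probability $o(1)$. By (7), an approved class has loss at most $X+1/\epsilon$. The Cauchy-Schwarz inequality now gives

$$
\mathbb E\ell(\hat x_l)\le\mathbb E\big[\ell(\hat m)\,\mathbb 1\{\text{the true class is not approved}\}\big]+o(1). \tag{14}
$$

We bound the expectation on the right in five cases, which together cover all items.

1. *$|S_l|<\epsilon s$.* The wrong classes have total probability $1-Q(k,1)$, so $R_k\ge2Q(k,1)-1$. Every $k\notin S_l$ therefore satisfies $\Delta_k(m)\le Q(k,1)\le(1+\epsilon)/2$. This gives
$$
\ell(m)\le\frac{1+\epsilon}2D(m)+\epsilon\qquad\text{for all }m.
$$
By (8), the expectation is at most $(1+\epsilon)\gamma_M/2+\epsilon+o(1)$.

2. *$\lambda_1<\epsilon N$.* By (5), the expectation is at most $\mathbb EX\le2(3\epsilon+1/N)^{1/4}$.

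3. *$\lambda_1\ge\epsilon N$ and $\lambda_1-\lambda_2>\sqrt{\lambda_1}/\epsilon$.* Every wrong class has $D(m)\ge\epsilon^{-1/2}$. Hence $D(\hat m)\le\epsilon^{3/2}X^4$, and the expectation is at most $64\epsilon^{3/2}$.

4. *The item is critical and not exceptional.* If $|W\cap S_l|\ge\epsilon s/2$, then within $W$ the expected lead of the true class over every other class is at least $p\epsilon^2s/2=\frac32\omega\sqrt N$. If also $X^W\le\omega/2$ and $X\le1/\epsilon$, the true class is approved, by (7). These three events hold together with probability at least $1-64\epsilon^4-o(1)$. Since $\ell(\hat m)\le X$ and $\mathbb EX^2\le8$, the expectation is at most $23\epsilon^2+o(1)$.

5. *The item is exceptional.* The expectation is at most $\mathbb EX<3$, and these items form a fraction at most $\epsilon+o(1)$ of the total.

Averaging (14) over the items gives $\gamma_M/2+C\epsilon^{1/4}+o(1)$. ∎

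### 4.3 Proof of Theorem 3

Draw the labels independently and uniformly from $[3]$, with addition taken modulo 3. On item 1, the first $\lceil\Lambda\rceil$ workers always answer correctly and the others are uniform on $[3]$. On each item $l\ge2$, the first $n/2$ workers are uniform on $[3]$ and the others are uniform on $\{x_l,x_l+1\}$. All columns of $R$ except the first are zero, and the instance lies in $\mathbb C_{\rm cal}$.

Consider the event that, for every $r$, item and class, the count among the first $r$ workers is within $\frac18\sqrt{r\Lambda}$ of its mean given the labels. By Hoeffding's inequality this event has probability at least $1-6n^2e^{-\Lambda/32}=1-o(1)$. We work on this event.

For $l\ge2$, at least two classes share the largest mean in every window. The lead is then at most $\frac14\sqrt{r\Lambda}$, so these items never pass the threshold. Item 1 passes at $r=\lceil\Lambda\rceil$. For $r>n/2$ and large $n$, its lead is at most $\lceil\Lambda\rceil+\frac14\sqrt{r\Lambda}<\frac12\sqrt{r\Lambda}$. Hence $r_0\le n/2$, and $r_0$ is determined by column 1.

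With probability $1-o(1)$, the output therefore agrees with a function of column 1 and the first $n/2$ rows. These data are independent of $x_l$ for every $l\ge2$. So $\hat x_l=x_l+2$ with probability at least $\frac13-o(1)$. This error costs $\frac1n\cdot\frac n2\cdot\frac14=\frac18$, and averaging over the items gives $1/24-o(1)$. ∎

## 5 Conclusion

With at least three classes and $N\to\infty$, the lower bound $c/N$ of [3] can be raised to $(\gamma_M/2-o(1))/\sqrt N$. It can be raised no further if the worker ordering is known, or if $dp\to\infty$. In these cases the permutation-based model is asymptotically worth exactly a factor of two over plurality voting under the $Q^*$-Error.

When the ordering is unknown and $(d-1)p$ has a finite positive limit, our bounds place the constant strictly above $\gamma_M/2$ and at most $\gamma_M$, but do not determine it. Finding that constant, and obtaining useful finite-sample bounds for the estimator, remain open.
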